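# Lattice Approximation of Gaussian Fields with Curved Discontinuities: the Critical Width

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We study the planar Gaussian field with covariance $(-\Delta+a^2)^{-2}$, with Dirichlet conditions imposed by projection outside the unit square and on a set $c$. Its lattice version, of spacing $h$, is conditioned to vanish at the sites within distance $\epsilon$ of $c$. For a smooth arc, Pinheiro proved convergence when $h\to0$ first and $\epsilon\to0$ afterwards. We determine when the two limits can be taken together. If $c$ is a piecewise smooth curve whose curvature has finitely many zeros, convergence holds if and only if $\epsilon\gg h^{5/4}(\log 1/h)^{3/8}$, and it is then uniform in mean square. At the critical width the lattice field converges in law to a different Gaussian field, whose energy contains an explicit integral with respect to the affine arclength of $c$. Below that width, provided $\epsilon\gg h^{3/2}$, the limit is the field conditioned only on its values along $c$. For an arbitrary compact set $c$ inside the square, $\epsilon\ge3h$ is sufficient for convergence.

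## 1 Introduction

A digital image lives on a lattice, while its edges are curves that may miss every lattice site. To put an edge into a lattice model, one has to thicken it. This work asks how thin the thickened edge can be if the lattice model is still to represent the continuum one.

We use the model of Pinheiro [16], which builds on the lattice approximation in Simon's book [18]. Let $\Lambda=(0,1)^2$, let $c\subset\Lambda$ be a smooth arc, and let $\phi_c$ be the Dirichlet field on $\Lambda\setminus c$, obtained from the free field by projection. Let $\phi_{h,\epsilon}$ be the lattice field on the square with the $\epsilon$-neighborhood of $c$ removed. Theorem 5.1 of [16] states that $\phi_{h,\epsilon}(g)\to\phi_c(g)$ in $L^2$ for each test function $g$, when $h\downarrow0$ and then $\epsilon\downarrow0$. The proof needs the limits in this order and gives no admissible relation between $\epsilon$ and $h$.

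For $a=0$ the lattice field is known as the membrane model. On a square without discontinuities, Müller and Schweiger [14] proved convergence of its Green function, and Cipriani, Dan and Hazra [5] proved convergence in law in the space of continuous functions.

The closest analytic work concerns elastic plates. Arrieta and Lamberti [2] considered a hinged edge oscillating with period $s$ and amplitude $s^\alpha$. The limit is clamped for $\alpha<3/2$ and hinged for $\alpha>3/2$. At $\alpha=3/2$ it has a "strange term" of the kind introduced by Cioranescu and Murat [4]. Gómez, Nazarov and Pérez [7] found the same exponent for a plate fixed at two periodic rows of points. Nazarov [15] observed that aligned pairs of points can clamp a plate even when they are exponentially close. For second order equations, Karakhanyan and Strömqvist [11] used uniform distribution to homogenize the intersection of a convex surface with a lattice of holes.

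The lattice sites near a curve are not arranged periodically, so the results on plates do not apply to them. Their expected spacing is of order $h^2/\epsilon$, and inserting this into the $3/2$ law would suggest the threshold $\epsilon=h^{6/5}$. The true threshold is smaller.

Our main result is Theorem 4.1. For a piecewise smooth curve whose curvature $\kappa$ has finitely many zeros, and for $h,\epsilon\to0$,
$$
\phi_{h,\epsilon}\to\phi_c\qquad\text{if and only if}\qquad \frac{\epsilon}{h^{5/4}(\log 1/h)^{3/8}}\to\infty .
$$
Thus the neighborhood may be much thinner than one lattice spacing. When the ratio tends to $\lambda\in(0,\infty)$, the limit in law is the Gaussian field that vanishes on $c$ and has energy
$$
\int|(-\Delta+a^2)u|^2+\frac{64}{\sqrt3}\Big(\frac73\Big)^{2/3}\lambda^{8/3}\int_c|\partial_nu|^2\,\kappa^{1/3}\,ds .
$$
The more elementary Theorem 3.1 gives the joint limit for every compact $c\subset\Lambda$ when $\epsilon\ge3h$. It contains Theorem 5.1 of [16].

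Several of our tools are classical: variational convergence [6], logarithmic correctors [4], spline comparisons for difference schemes [10], and the division of a curve according to its rational tangents [9]. Affine arclength also arises from counting primitive vectors in Bárány's work on lattice polygons [3]. We know of no earlier occurrence of the threshold or of the critical field.

**Notation**

- $L_h=h\mathbb Z^2$ - the lattice, with five-point Laplacian $\Delta_h$
- $A=-\Delta+a^2$, $A_h=-\Delta_h+a^2$, with $a>0$ fixed
- $\mathcal E(u)=\int_{\mathbb R^2}|Au|^2$, $\mathcal E_h(U)=h^2\sum_{L_h}|A_hU|^2$ - the energies
- $H_0^2(D)$ - closure of $C_0^\infty(D)$ in $H^2(\mathbb R^2)$
- $B(p,r)$ - closed disc with center $p$ and radius $r$
- $Q_z$ - lattice cell of side $h$ centered at the site $z$
- $\ell=\log(1/h)$ and $\epsilon_*=h^{5/4}\ell^{3/8}$
- $C$ - a constant independent of $h$; $X\asymp Y$ means $Y/C\le X\le CY$

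All limits are taken along an arbitrary sequence $(h,\epsilon)\to(0,0)$.

The argument has three steps. Step 1 reduces convergence of fields to a lower and an upper bound for energies.

Step 2 finds the sites that matter. Near a point where $c$ is tangent to a short lattice vector $v$, the neighborhood of $c$ captures runs of consecutive sites in the direction $v$. We count these runs and show that the other sites cost negligible energy.

Step 3 computes the cost of the runs. With $T=\epsilon^4/h^5$, the direction $v$ contributes an energy of order $\ell^{-1}\min(1,T/|v|^3)$. The sum over $v$ has order $T^{2/3}/\ell$, which is of order one exactly when $\epsilon\asymp\epsilon_*$.

Section 2 defines the fields and carries out Step 1. The two theorems are stated in Sections 3 and 4. Sections 5 and 6 contain Steps 2 and 3, and Section 7 lists open questions. All proofs are in Appendix A. The standard results that they use are stated in Appendix B.

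## 2 The Basic Framework

Let $c\subset\Lambda$ be compact and put $\Lambda_0=\Lambda\setminus c$. Let $\eta$ be white noise on $\mathbb R^2$. The norm $\mathcal E^{1/2}$ is equivalent to that of $H^2(\mathbb R^2)$, so point evaluations are continuous for it.

Give lattice functions the squared norm $h^2\sum|U|^2$. Let $J_h$ be the isometry into $L^2(\mathbb R^2)$ that sends $U$ to its interpolant with Fourier transform supported in $[-\pi/h,\pi/h]^2$.

**Definition 2.1** *Let $Z=\{z\in L_h:\operatorname{dist}(z,c)\le\epsilon\}$. Let $V_{h,\epsilon}$ be the space of lattice functions that vanish on $Z$ and outside $\Lambda$. Let $G_h$ and $G_c$ be the reproducing kernels of $(V_{h,\epsilon},\mathcal E_h)$ and $(H_0^2(\Lambda_0),\mathcal E)$. Set*
$$
\phi_{h,\epsilon}(z)=\eta\big(J_hA_hG_h(z,\cdot)\big),\qquad \phi_c(p)=\eta\big(AG_c(p,\cdot)\big).
$$

Thus $\phi_{h,\epsilon}$ has density proportional to $e^{-\mathcal E_h/2}$ on $V_{h,\epsilon}$. We extend it bilinearly between sites, and we use continuous versions of continuum fields. For a test function $g$, put $\phi_{h,\epsilon}(g)=h^2\sum g\,\phi_{h,\epsilon}$ and $\phi_c(g)=\int g\,\phi_c$.

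**Note:** Up to normalization, these are the fields and the coupling used in Definition 4.2 of [16] and in the proofs of its Theorems 4.1 and 5.1. Indeed, $A^{-2}$ maps the index space $\mathcal N^2=H^{-2}$ isometrically onto $(H^2,\mathcal E)$. It sends the distributions supported outside an open set $D$ onto the orthogonal complement of $H_0^2(D)$. The lattice case is the same, with $J_h$ giving Simon's realization on the continuum. Solving $A\phi=\eta$ with the second order Dirichlet Laplacian, a description that also appears in [16], gives a different field, which we do not study.

We say that $\phi_{h,\epsilon}\to\phi$ *uniformly in mean square* if $E\sup_{\bar\Lambda}|\phi_{h,\epsilon}-\phi|^2\to0$. By convergence of Riemann sums, this implies $\phi_{h,\epsilon}(g)\to\phi(g)$ in $L^2$ for every test function $g$.

Let $b_m$ be the $m$-fold convolution of the indicator of $[-1/2,1/2]$. Define
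$$
I_hU(p)=\sum_{z\in L_h}U(z)\,b_3\Big(\frac{p_1-z_1}h\Big)b_3\Big(\frac{p_2-z_2}h\Big),\qquad P_hu(z)=h^{-2}\int_{Q_z}u .
$$
The function $I_hU$ is of class $C^1$.

**Lemma 2.1** *For finitely supported $U$ and for $u\in H^2(\mathbb R^2)$:*

(i) $\mathcal E(I_hU)\le\mathcal E_h(U)\le Ch^{-2}\sum|U|^2$ *and* $\mathcal E_h(P_hu)\le\mathcal E(u)$;

(ii) $\sum_{z\in L_h}|I_hU(z)-U(z)|^2\le Ch^2\mathcal E_h(U)$;

(iii) $|P_hu(z)-u(z)|^2\le Ch^2\int_{Q_z}|\nabla^2u|^2$.

**Lemma 2.2** *Let $V$ be a closed subspace of $H_0^2(\Lambda)$. Let $\mathcal Q\ge\mathcal E$ be a continuous quadratic form on $V$, with reproducing kernel $G$. Assume:*

(L) *If, along a subsequence, $U_h\in V_{h,\epsilon}$ has bounded energy and $I_hU_h\rightharpoonup u$ in $H^2$, then $u\in V$ and $\mathcal Q(u)\le\liminf\mathcal E_h(U_h)$.*

(U) *For each $u$ in a dense subset of $V$, there are $U_h\in V_{h,\epsilon}$ with $\max_{L_h}|U_h-u|\to0$ and $\limsup\mathcal E_h(U_h)\le\mathcal Q(u)$.*

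*Then $\phi_{h,\epsilon}$ converges in law in $C(\bar\Lambda)$ to the centered Gaussian field with covariance $G$. If $\mathcal Q=\mathcal E$, it converges uniformly in mean square to $p\mapsto\eta(AG(p,\cdot))$.*

## 3 Lattice Approximation for Fields with Arbitrary Discontinuities

When the neighborhood is a few spacings wide, no regularity is needed.

**Theorem 3.1** *Let $c\subset\Lambda$ be any compact set. If $h,\epsilon\to0$ with $\epsilon\ge3h$, then $\phi_{h,\epsilon}\to\phi_c$ uniformly in mean square.*

**Note:** The iterated limit of [16] follows. If it failed, it would fail along a sequence with $h\le\epsilon/3$.

**Note:** The order $h$ cannot be lowered for all smooth arcs. Let $c$ be a horizontal segment at height $1/3$, and take $h=2^{-j}$ and $\epsilon<h/3$. Then $Z$ is empty, and the limit is the field of the whole square. A better result therefore needs a hypothesis such as curvature.

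## 4 Lattice Approximation for Fields with Curved Discontinuities

**Definition 4.1** *The set $c\subset\Lambda$ is curved if it is a nonempty finite union of compact, simple, regular $C^\infty$ arcs that meet only at common endpoints and whose curvature can vanish only at endpoints. We write $F$ for the set of endpoints, $\kappa\ge0$ for the curvature, $ds$ for arclength, $\tau$ for a continuous unit tangent on each arc, and $n$ for the unit normal toward the center of curvature.*

This covers open and closed curves with finitely many corners and finitely many zeros of curvature. In particular, it covers every compact, simple, regular analytic arc other than a segment.

**Definition 4.2** *Let $H_c=\{u\in H_0^2(\Lambda):u=0\text{ on }c\}$. For $0\le\lambda<\infty$ and $u\in H_c$, put*
$$
\mathcal E^\lambda(u)=\mathcal E(u)+\int_c|\partial_nu|^2\,d\nu_\lambda,\qquad d\nu_\lambda=\frac{64}{\sqrt3}\Big(\frac73\Big)^{2/3}\lambda^{8/3}\,\kappa^{1/3}\,ds .
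$$
*Let $G^\lambda$ be the reproducing kernel of $(H_c,\mathcal E^\lambda)$, and let $\phi^\lambda$ be the centered Gaussian field with covariance $G^\lambda$. For $\lambda=0$ we take $\phi^0(p)=\eta(AG^0(p,\cdot))$.*

The field $\phi^0$ is the free field conditioned to vanish at the points of $c$ and outside $\Lambda$. The finite energy functions of $\phi_c$ satisfy the further condition $\partial_nu=0$ on $c$. The fields $\phi^\lambda$ lie between these two.

**Theorem 4.1** *Let $c$ be curved, let $h,\epsilon\to0$, and put $\epsilon_*=h^{5/4}(\log1/h)^{3/8}$.*

(i) *If $\epsilon/\epsilon_*\to\infty$, then $\phi_{h,\epsilon}\to\phi_c$ uniformly in mean square.*

(ii) *If $\epsilon/\epsilon_*\to\lambda\in(0,\infty)$, then $\phi_{h,\epsilon}\to\phi^\lambda$ in law in $C(\bar\Lambda)$.*

(iii) *If $\epsilon/\epsilon_*\to0$ and $\epsilon/h^{3/2}\to\infty$, then $\phi_{h,\epsilon}\to\phi^0$ uniformly in mean square.*

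(iv) *If $\epsilon/\epsilon_*$ does not tend to infinity, there is $g\in C_0^\infty(\Lambda)$ with $\limsup\operatorname{Var}\phi_{h,\epsilon}(g)>\operatorname{Var}\phi_c(g)$.*

*In particular, $\phi_{h,\epsilon}(g)\to\phi_c(g)$ in $L^2$ for all test functions $g$ if and only if $\epsilon/\epsilon_*\to\infty$.*

**Note:** For a Jordan curve, the two sides of $\phi_c$ are independent. This is the feature used to model an edge in Section 6 of [16]. No $\phi^\lambda$ has it. Otherwise each $G^\lambda(p,\cdot)$ would vanish on one side of $c$ and so have zero normal derivative, although these functions span a dense subspace of $H_c$.

## 5 Lattice Sites near a Curved Discontinuity

In Sections 5 and 6, $c$ is curved and $\epsilon/\epsilon_*\to\lambda\in(0,\infty)$. Put
$$
\delta=\epsilon/h,\qquad T=\delta^4/h,\qquad R=\ell^{-5}.
$$
Then $\delta\asymp h^{1/4}\ell^{3/8}$, $T\asymp\ell^{3/2}$ and $T^{2/3}/\ell\to\lambda^{8/3}$.

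Fix a set $\Gamma\subset c\setminus F$ consisting of one closed subarc of each arc of $c$. Constants may depend on $\Gamma$ and $\lambda$. All $o(1)$ terms are uniform in the points $x$ and $y$ introduced below.

**Definition 5.1** *A point $x\in\Gamma$ is rational if $\tau(x)=v/|v|$ for a primitive vector $v\in\mathbb Z^2$. Its height is $d=|v|$. Let $\mathcal R$ be the set of rational points of height at most $\ell^2$. For $x\in\mathcal R$, put*
$$
r_x=\frac{4\delta}{\kappa(x)d},\qquad S_x=\frac{7T}{3\kappa(x)d^3},\qquad m_x=\frac{16\pi}{\ell}\,\frac{S_x}{1+S_x}.
$$

Distinct primitive vectors of length at most $Y$ make an angle of at least $Y^{-2}$. Since $\kappa\asymp1$ on $\Gamma$,
$$
\text{distinct rational points of height at most }Y\text{ are at least }Y^{-2}/C\text{ apart.}\tag{1}
$$
Hence $\#\mathcal R=O(\ell^4)$, and the discs $B(x,R)$, $x\in\mathcal R$, are disjoint for small $h$. Their total area tends to zero.

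At a rational point $x$ we use the coordinates $x+\xi\tau(x)+\zeta n(x)$. In a neighborhood of fixed size, $c$ is a graph $\zeta=f(\xi)$ with
$$
f(0)=f'(0)=0,\qquad f''(\xi)=\kappa(x)+O(|\xi|).
$$
Completing $v$ to a basis of $\mathbb Z^2$ shows that the lattice sites are
$$
\zeta=\zeta_0+kh/d,\qquad \xi=dh\,(j+\beta_0+k\beta_1),\qquad j,k\in\mathbb Z,\tag{2}
$$
for some real $\zeta_0,\beta_0,\beta_1$. We call the lines $\zeta=\zeta_0+kh/d$ *rows*.

**Definition 5.2** *A crossing at $x\in\mathcal R$ is a point $y=(\xi,f(\xi))$ that lies on a row and whose slope $\theta_y=|f'(\xi)|$ satisfies*
$$
\ell^{-2}\le t_y\le3,\qquad\text{where } t_y=\theta_yd/\delta .
$$
*Put $w_y=\epsilon/\theta_y=dh/t_y$ and $s_y=h/(d\theta_y)$.*

These quantities have the sizes
$$
w_y=h^{1+o(1)},\qquad s_y=h^{3/4+o(1)},\qquad \theta_y,\ r_x=h^{1/4+o(1)}.
$$
Consequently the annuli
$$
\Omega_x=B(x,R)\setminus B(x,r_x),\qquad \Omega_y=B(y,s_y/5)\setminus B(y,3w_y)
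$$
all satisfy
$$
\log\frac{\text{outer radius}}{\text{inner radius}}=(1+o(1))\frac\ell4 .\tag{3}
$$

Within distance $h^{1/2}$ of $y$ the slope of the graph is $(1+o(1))\theta_y$, and the distance to $c$ is $1+o(1)$ times the vertical distance to the graph. Since also $\epsilon=o(h/d)$, we have the following two facts.

- **(G1)** The two rows adjacent to that of $y$ meet $c$ at distance $(1+o(1))s_y$ from $y$. The discs $B(y,s_y/4)$ are pairwise disjoint. The discs $B(y,2s_y)$ have bounded overlap and lie in $B(x,r_x)$.
- **(G2)** The sites of $Z$ in $B(y,s_y/4)$ are exactly the sites on a segment of the row of $y$. This segment, the *chord* of $y$, extends a distance $(1+o(1))w_y$ on each side of $y$.

**Definition 5.3** *A crossing $y$ is active if its chord contains at least two sites. It is anchored if it is active and some $z'\in Z$ satisfies $s_y/2\le|z'-y|\le3s_y/2$.*

**Lemma 5.1** *Uniformly in $x\in\mathcal R$, the sum of $\theta_y^2$ over the active crossings at $x$ is $(1+o(1))S_x$. The same holds for the anchored crossings.*

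**Lemma 5.2** *For every $\psi\in C(\Gamma)$,*
$$
\sum_{x\in\mathcal R}m_x\psi(x)\to\int_\Gamma\psi\,d\nu_\lambda .
$$
*Moreover, the sum of $m_x$ over the points of $\mathcal R$ in any disc of radius $t$ is at most $C(t+1/\ell)$.*

The next lemma controls the remaining sites.

**Lemma 5.3** *Let $D\subset\mathbb R^2$ be compact, with $D\cap c$ in the relative interior of $\Gamma$. Let $Z'$ consist of the sites of $Z\cap D$ that lie on the chord of no active crossing. Put $\rho_z=\min\{h^{4/5},\operatorname{dist}(z,Z\setminus\{z\})\}$. Then*
$$
\sum_{z\in Z'}\epsilon^2/\rho_z^2\to0 .
$$

## 6 Energy Bounds at the Critical Width

The first two lemmas give the cost of changing a gradient across an annulus, from below and from above.

**Lemma 6.1** (i) *Let $u\in H^2(\mathbb R^2)$, and let $M(p,r)$ be the mean of $\nabla u$ over $\partial B(p,r)$. For $r<r'$,*
$$
|M(p,r')-M(p,r)|^2\le\frac{\log(r'/r)}{4\pi}\int_{B(p,r')\setminus B(p,r)}|\Delta u|^2 .
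$$

(ii) *The signed measures supported in a fixed disc that satisfy $|\sigma|(B(p,t))\le C_1t^{1/5}$ for all $p,t$ form a relatively compact subset of $H^{-1}(\mathbb R^2)$.*

(iii) *Let $\sigma,\sigma'$ be probability measures on a disc $B$ of radius $r$, each giving mass at most $C_1t/r$ to every disc of radius $t$. For continuous $g\in H^1(B)$,*
$$
\Big|\int g\,d\sigma-\int g\,d\sigma'\Big|^2\le C(C_1)\int_B|\nabla g|^2 .
$$

**Lemma 6.2** *Let $b=\log(r'/r)\ge3$. There is a smooth function $0\le\chi\le1$, equal to $1$ on $B(0,r)$ and to $0$ outside $B(0,r')$, with $|\nabla^j\chi(p)|\le C/(b|p|^j)$ for $j=1,2$, such that*
$$
\|\Delta(q\chi)\|_{L^2}\le\Big(\sqrt{4\pi/b}+C/b\Big)|\nabla q(0)|+Cr'\|\nabla^2q\|_\infty
$$
*for every smooth $q$ with $q(0)=0$.*

We call $\chi$, or a translate of it, the *cutoff* of the corresponding annulus.

**Lemma 6.3** *The space $\mathcal D=\{u\in C_0^\infty(\Lambda\setminus F):u=0\text{ on }c\}$ is dense in $H_c$. If $u\in H_c$ and $\partial_nu=0$ almost everywhere on $c$, then $u\in H_0^2(\Lambda_0)$.*

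The two bounds required by Lemma 2.2 are as follows.

**Proposition 6.1** *Let $u_h\in C^1\cap H^2(\mathbb R^2)$ converge weakly in $H^2$ to $u$, and suppose that $\sum_{z\in Z}|u_h(z)|^2=O(h^2)$. Then*
$$
\liminf\mathcal E(u_h)\ge\mathcal E(u)+\int_c|\partial_nu|^2\,d\nu_\lambda .
$$

**Proposition 6.2** *For each $u\in\mathcal D$ there are $U_h\in V_{h,\epsilon}$ with $\max_{L_h}|U_h-u|\to0$ and $\limsup\mathcal E_h(U_h)\le\mathcal E^\lambda(u)$.*

## 7 Future Research: Thinner Neighborhoods and Straight Edges

For curved $c$ and $\epsilon=O(h^{3/2})$, Theorem 4.1(iv) shows that the limit is not $\phi_c$, but we do not identify it. One would first have to decide whether $Z$ becomes dense in $c$, which is a question about lattice points very close to curves. For a segment of irrational slope, we expect the threshold to depend on the continued fraction of the slope. We have not studied rates of convergence or surfaces in three dimensions.

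## Appendix A: Proofs

### Lemma 2.1

**Proof** Let $D_iU(p)=[U(p+he_i/2)-U(p-he_i/2)]/h$, a function on a shifted lattice. By Plancherel's theorem,
$$
\mathcal E(u)=\sum_{i+j\le2}\gamma_{ij}\|\partial_1^i\partial_2^ju\|^2,\qquad \mathcal E_h(U)=\sum_{i+j\le2}\gamma_{ij}\|D_1^iD_2^jU\|^2,
$$
where $\gamma_{ij}>0$ is the coefficient of $X^iY^j$ in $(X+Y+a^2)^2$. Write $b_{i,j}(p)=b_i(p_1/h)b_j(p_2/h)$. The identity $b_m'=b_{m-1}(\cdot+\frac12)-b_{m-1}(\cdot-\frac12)$ gives
$$
\partial_1^i\partial_2^jI_hU(p)=\sum_zD_1^iD_2^jU(z)\,b_{3-i,3-j}(p-z),
$$
$$
D_1^iD_2^jP_hu(z)=h^{-2}\int\partial_1^i\partial_2^ju(p)\,b_{1+i,1+j}(p-z)\,dp,
$$
with $z$ in the appropriate shifted lattice. Each kernel is nonnegative and has integral $h^2$, and its lattice translates sum to one almost everywhere. Jensen's inequality gives both energy comparisons in (i). The remaining bound in (i) follows from $\|A_h\|\le Ch^{-2}$.

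On $L_h$ we have $I_hU=(1+h^2D_1^2/8)(1+h^2D_2^2/8)U$, which gives (ii). The functional $u\mapsto P_hu(z)-u(z)$ vanishes on affine functions, so (B1) gives (iii). □

### Lemma 2.2

**Proof** By Lemma 2.1 and (B1), every $U\in V_{h,\epsilon}$ satisfies
$$
|U(p)|^2\le C\mathcal E_h(U),\qquad |U(p)-U(p')|^2\le C|p-p'|\,\mathcal E_h(U)
$$
at lattice sites, and hence everywhere after bilinear extension. The variance of a linear functional of the field is its squared dual norm. So $\phi_{h,\epsilon}$ has bounded variance and $E|\phi_{h,\epsilon}(p)-\phi_{h,\epsilon}(p')|^2\le C|p-p'|$. The same holds for the field with covariance $G$. By (B6), the $C^{1/4}(\bar\Lambda)$ norms of all these fields have bounded second moments. In particular the laws are tight.

Let $p_h\in L_h$ tend to $p\in\bar\Lambda$. The function $U_h=G_h(p_h,\cdot)$ has bounded energy and minimizes $\mathcal E_h(U)-2U(p_h)$ on $V_{h,\epsilon}$. By (U) and density, the upper limit of these minima is at most the minimum of $\mathcal Q(u)-2u(p)$ on $V$. That minimum is attained only at $G(p,\cdot)$.

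Any weak limit point of $I_hU_h$ is also a uniform limit point. By (L) it is a minimizer, so it equals $G(p,\cdot)$. Hence $\max_{L_h}|U_h-G(p,\cdot)|\to0$. The covariances converge, and convergence in law follows.

For $g\in C_0^\infty(\mathbb R^2)$ we have $J_h(g|_{L_h})\to g$ in $L^2$, by Poisson summation. Also
$$
\big(J_hA_hU_h,\,J_h(g|_{L_h})\big)=h^2\sum U_h\,A_hg\to\int G(p,\cdot)\,Ag .
$$
Thus $J_hA_hU_h\rightharpoonup AG(p,\cdot)$ in $L^2$. The squared norms are $G_h(p_h,p_h)$ and tend to $G(p,p)$. If $\mathcal Q=\mathcal E$, this number is $\|AG(p,\cdot)\|^2$, so the convergence is strong. The fields then converge in $L^2$ at each point. A finite net and the Hölder bound give uniform convergence in mean square. □

### Theorem 3.1

**Proof** Apply Lemma 2.2 with $V=H_0^2(\Lambda_0)$ and $\mathcal Q=\mathcal E$. For $u\in C_0^\infty(\Lambda_0)$, the function $P_hu$ lies in $V_{h,\epsilon}$ once $h$ and $\epsilon$ are small. This proves (U), with no relation between $h$ and $\epsilon$.

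In (L), the energy inequality follows from Lemma 2.1(i) and weak lower semicontinuity. The limit $u$ vanishes outside $\Lambda$, so $u\in H_0^2(\Lambda)$.

The value $I_hU_h(p)$ involves only sites within $3h/\sqrt2$ of $p$. Since $\epsilon\ge3h$, the function $I_hU_h$ vanishes within $h/2$ of $c$. Take $\psi\in C_0^\infty(\Lambda)$ equal to $1$ near $c$. Then $\psi I_hU_h\in V$, and so its weak limit $\psi u$ is in $V$. Also $(1-\psi)u\in V$. □

### Lemma 5.1

**Proof** It is enough to treat an arbitrary sequence $x=x(h)\in\mathcal R$. Write $\kappa=\kappa(x)$. Consider the crossings with $\xi>0$; the other side is identical.

In $B(x,r_x)$ we have $f=(1+o(1))f'^2/(2\kappa)$, and the rows are $h/d$ apart. For fixed $0\le t_1<t_2\le3$, the number of crossings with $t_1\le t_y\le t_2$ is therefore
$$
N=(1+o(1))\frac{\delta^2}{\kappa dh}\int_{t_1}^{t_2}t\,dt=h^{-1/2+o(1)} .\tag{4}
$$

Suppose $t_1>0$. These crossings lie on consecutive rows. By (2), the position of the crossing on row $k$ relative to the sites of that row is
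$$
\Phi(k)=\frac{f^{-1}(\zeta_0+kh/d)}{dh}-\beta_0-k\beta_1,
$$
where $f^{-1}$ is the positive branch. On the relevant real interval,
$$
|\Phi''|=\frac h{d^3}\,\frac{f''}{f'^3}\asymp\frac h{\delta^3}=h^{1/4+o(1)} .
$$
For each fixed integer $m\ne0$, (B4) gives
$$
\Big|\sum_ke^{2\pi im\Phi(k)}\Big|\le Nh^{1/8+o(1)}+h^{-1/8+o(1)}=o(N).
$$
So the numbers $\Phi(k)$ become uniformly distributed modulo one.

By (G2), the crossing on row $k$ is active exactly when an interval with endpoints $\Phi(k)\pm(1+o(1))/t_y$ contains two integers. An interval of length $2/t$ with uniformly distributed center contains two integers with probability
$$
P(t)=\min\{1,(2/t-1)_+\}.
$$
Divide $[0,3]$ into short intervals, let $h\to0$, and then let their length tend to zero. The first interval is negligible by (4). Since $\theta_y=t_y\delta/d$, the two sides together give
$$
\sum_{y\text{ active}}\theta_y^2=(1+o(1))\frac{2\delta^4}{\kappa d^3h}\int_0^3t^3P(t)\,dt .
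$$
The integral is $\frac14+\frac{11}{12}=\frac76$, which proves the first claim.

Fix $\gamma>0$. If $t_y\le2-\gamma$, an adjacent row stays within $\epsilon$ of $c$ along a segment of length $(2+o(1))w_y>dh$, at distance $(1+o(1))s_y$ from $y$. This segment contains a site. Hence every active crossing with $t_y\le2-\gamma$ is anchored. Since $P$ vanishes on $[2,3]$, letting $\gamma\to0$ proves the second claim. □

### Lemma 5.2

**Proof** Put $Y=T^{1/3}$, so that $Y^2/\ell\to\lambda^{8/3}$ and
$$
m_x=\frac{16\pi}\ell\Big(1+\frac{3\kappa(x)}7\Big(\frac dY\Big)^3\Big)^{-1}.
$$
Fix a disc of radius $t$. By (1), its rational points with $2^{j-1}Y<d\le2^jY$, $j\ge1$, have total mass at most $C\ell^{-1}8^{-j}(1+t4^jY^2)$. Those with $d\le Y$ obey the same bound with $j=0$. Summing over $j$ proves the second claim. It also shows that the points with $d>2^jY$ have total mass $O(2^{-j})$ on all of $\Gamma$.

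We may therefore truncate at $d\le2^jY$, which is below $\ell^2$ for small $h$, apply (B5), and let $j\to\infty$. On each arc the tangent angle is strictly monotone, with differential $\pm\kappa\,ds$. In polar coordinates the limit of $\sum m_x\psi(x)$ is thus
$$
16\pi\lambda^{8/3}\,\frac6{\pi^2}\int_\Gamma\psi\left(\int_0^\infty\frac{r\,dr}{1+3\kappa r^3/7}\right)\kappa\,ds .
$$
The inner integral equals $\frac{2\pi}{3\sqrt3}\big(\frac7{3\kappa}\big)^{2/3}$. This gives $\int_\Gamma\psi\,d\nu_\lambda$. □

### Lemma 5.3

**Proof** We begin with a count. Let $x$ be rational of height $d\le h^{-1/5}$, and let $t=\gamma\delta/d$ with $\ell^{-2}\le\gamma\le C$. We claim that
$$
\#\big(Z\cap B(x,t)\big)\le C\gamma\,\frac{\delta^2}{dh}.\tag{5}
$$

The sites in question satisfy $|\zeta-f(\xi)|\le2\epsilon$, and $\epsilon=o(h/d)$. Only $O(1)$ rows with $\zeta<h/d$ contribute. On each of them the condition defines at most two intervals of length $O(\sqrt\epsilon)$. Every other contributing row has $kh/d\le\zeta<(k+1)h/d$ with $1\le k\le Ct^2d/h$. On it the condition defines at most two intervals of length $O(\epsilon(kh/d)^{-1/2})$. Since sites on a row are $dh$ apart, the count is at most
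$$
C\Big(\frac{dh+\sqrt\epsilon}{dh}+\frac{t^2d}h+\frac{t\delta}h\Big).
$$
For small $h$ we have $dh+\sqrt\epsilon\le h^{3/5}\le\gamma\delta^2$. This proves (5).

There are $O(h^{-4/5})$ sites with $\rho_z=h^{4/5}$, because $c$ has finite length. They contribute $O(\epsilon^2h^{-12/5})=O(h^{1/10}\ell^{3/4})$ to the sum.

Every other $z\in Z'$ has a nearest neighbor $z^*=z+jhv$ in $Z$, where $j\ge1$, $v$ is primitive, and $d=|v|\le\rho_z/h<h^{-1/5}$. Its term in the sum is at most $\delta^2/d^2$. The tangent line at the point of $c$ nearest to $z$ makes an angle $O(\epsilon/\rho_z+\rho_z)=O(\delta/d)$ with $v$. That point stays in a fixed compact subset of the interior of $\Gamma$, where $\kappa\asymp1$. Hence there is a rational point $x$ with direction $\pm v$ and $|z-x|\le C\delta/d$. Assign $z$ to $x$. Each direction occurs at a bounded number of points of $\Gamma$.

Suppose $d>\ell^2$. By (5), the sites assigned to $x$ contribute $O(T/d^3)$. The total over all such $v\in\mathbb Z^2$ is $O(T\ell^{-2})$.

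Suppose $d\le\ell^2$, so that $x\in\mathcal R$. Let $\theta$ be the value of $|f'|$ at the abscissa of $z$. If $\theta\ge2\ell^{-2}\delta/d$, the slope is $(1+o(1))\theta$ within $h^{1/2}$ of $z$. The common row of $z$ and $z^*$ then meets $c$ at a point $y$ within $(1+o(1))\epsilon/\theta$ of both sites. This forces $dh\le(2+o(1))\epsilon/\theta$, and so $\ell^{-2}\le t_y\le3$. Then $y$ is an active crossing whose chord contains $z$, contrary to $z\in Z'$.

Therefore $\theta<2\ell^{-2}\delta/d$, and $|z-x|\le C\ell^{-2}\delta/d$. By (5), the sites assigned to $x$ contribute $O(T\ell^{-2}/d^3)$. The total is again $O(T\ell^{-2})$. Finally, $T\ell^{-2}\asymp\ell^{-1/2}\to0$. □

### Lemma 6.1

**Proof** (i) We may take $u$ smooth and the center at the origin. Two applications of the divergence theorem give
$$
\frac{d}{dt}M(0,t)=\frac1{2\pi t}\int_{B(0,t)}\nabla\Delta u=\frac1{2\pi}\int_{|p|=t}\Delta u(p)\,\frac p{|p|^2}\,ds .
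$$
Integrate from $r$ to $r'$, take the scalar product with a unit vector $e$, and apply the Cauchy–Schwarz inequality. The integral of $(p\cdot e)^2/|p|^4$ over the annulus is $\pi\log(r'/r)$.

(ii) The hypothesis bounds $\iint|p-p'|^{-1/10}\,d|\sigma|\,d|\sigma|$. By (B3), the positive and negative parts of $\sigma$ are bounded in $H^{-19/20}$. Their supports are bounded, so Rellich's theorem gives compactness in $H^{-1}$.

(iii) The statement is invariant under scaling, so let $r=1$. Subtract the mean of $g$, and extend it to the plane by reflection and a cutoff. By Poincaré's inequality the extension has $H^1$ norm at most $C\|\nabla g\|_{L^2(B)}$. By (ii), both measures are bounded in $H^{-1}$. □

### Lemma 6.2

**Proof** Choose a smooth nondecreasing $\gamma$ with $\gamma=0$ on $(-\infty,0]$, $\gamma(t)=t$ on $[1,b-1]$ and $\gamma=b$ on $[b,\infty)$. Its first two derivatives can be bounded independently of $b$. Put $\chi(p)=b^{-1}\gamma(\log(r'/|p|))$. The derivative bounds follow.

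Write $q(p)=g\cdot p+q_2(p)$ with $g=\nabla q(0)$. For $er\le|p|\le r'/e$,
$$
\Delta\big((g\cdot p)\chi\big)=-\frac{2\,g\cdot p}{b|p|^2},
$$
and the integral of its square is at most $4\pi|g|^2/b$. The two remaining annuli contribute at most $C|g|^2/b^2$. Finally, $|\nabla^2(q_2\chi)|\le C\|\nabla^2q\|_\infty$ on $B(0,r')$ by Taylor's formula. □

### Lemma 6.3

**Proof** Let $u\in H_c$, and place the origin at a point of $F$, so that $u(0)=0$. Let $\chi$ be the cutoff with radii $t^2$ and $t$, so that $b=\log(1/t)$. For $t^2\le r\le t$, Lemma 6.1(i), Poincaré's inequality and (B1) give
$$
\int_{B(0,r)}|\nabla u|^2+\sup_{B(0,r)}|u|^2\le Cr^2b .
$$
Each of the $O(b)$ dyadic annuli between the two radii therefore contributes $O(1/b)$ to the integral of $|\nabla u|^2|\nabla\chi|^2+u^2|\nabla^2\chi|^2$. Thus $\chi u$ is bounded in $H^2$ and tends weakly to zero as $t\to0$.

Closed subspaces are weakly closed, and multiplication by a smooth function preserves the hypotheses of both assertions. So we may assume that $u$ vanishes near $F$.

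Now use a partition of unity. A piece that vanishes near $c$ lies in the closure of $C_0^\infty(\Lambda_0)\subset\mathcal D$. Each other piece is supported in a smooth chart in which $c$ is the horizontal axis. If its value and normal derivative vanish on the axis, (B2) approximates it by test functions supported off the axis. This proves the second assertion.

For the first assertion, split the piece into its even and odd parts in the vertical variable. The even part has zero value and zero normal derivative on the axis, so the preceding argument applies. The odd part is approximated by convolution with an even mollifier, which keeps it zero on the axis. □

### Proposition 6.1

**Proof** Fix $\Gamma$. Let $M(p,r)$ denote the circle means of $\nabla u_h$. In this proof $y$ runs over anchored crossings. The annuli $\Omega_x$ and $\Omega_y$ are pairwise disjoint by (1) and (G1). Their union $\Omega$ has area tending to zero.

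*One crossing.* Let $y$ be anchored at $x$. Put $M_y=M(y,s_y/5)$, $M_y'=M(y,3w_y)$ and
$$
e_y=\int_{B(y,2s_y)}|\nabla^2u_h|^2+h^{-2}\sum_{z\in Z\cap B(y,2s_y)}|u_h(z)|^2 .
$$
By (G1) and the hypotheses, $\sum_ye_y=O(1)$. On a segment joining two sites of $Z\cap B(y,2s_y)$, the mean derivative of $u_h$ along the segment is a difference quotient. It is $O(e_y^{1/2})$, since the sites are at least $h$ apart.

The two extreme sites on the chord of $y$ span at least a third of the chord, and the segment between them has direction $\tau(x)$. Apply Lemma 6.1(iii) in $B(y,3w_y)$ to the uniform measures on this segment and on the boundary circle. We get
$$
|M_y'\cdot\tau(x)|\le Ce_y^{1/2}.
$$

Next join a site of the chord to the site $z'$ of Definition 5.3. This segment has length comparable to $s_y$. Both its ends are within $\epsilon$ of $c$, so its direction differs from $\pm\tau(y)$ by $O(s_y+\epsilon/s_y)=O(h^{1/5}\theta_y)$. Lemma 6.1(iii) in $B(y,2s_y)$ gives
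$$
|M_y\cdot\tau(y)|\le Ce_y^{1/2}+Ch^{1/5}\theta_y|M_y| .
$$
Here $|M_y|\le C\ell^{1/2}$, by Lemma 6.1(i) with outer radius $1$. Since $(1+\theta_y^2)^{1/2}\tau(y)=\tau(x)\pm\theta_yn(x)$, the two estimates combine to give
$$
\theta_y|M_y\cdot n(x)|\le|M_y-M_y'|+Ce_y^{1/2}+h^{1/6}\theta_y .\tag{6}
$$

*One rational point.* Summing over the anchored crossings at $x$, put
$$
S_x'=\sum_y\theta_y^2,\qquad Y_x=\frac1{S_x'}\sum_y\theta_y^2\,M_y\cdot n(x),\qquad X_x=M(x,R)\cdot n(x).
$$
Lemma 5.1 gives $S_x'=(1+o(1))S_x$. By the Cauchy–Schwarz inequality,
$$
S_x'Y_x^2\le\sum_y\theta_y^2\,|M_y\cdot n(x)|^2 .\tag{7}
$$

The number $Y_x$ is the integral of $\nabla u_h\cdot n(x)$ against a probability measure $\sigma$ on $B(x,r_x)$. This measure spreads mass $\theta_y^2/S_x'$ uniformly on $\partial B(y,s_y/5)$. From the definitions,
$$
\theta_y^2/S_x'\asymp t_y^3\,s_y/r_x\le27\,s_y/r_x .
$$
So $\sigma$ is at most $C/r_x$ times length measure on these circles.

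The circles have total length $O(t)$ inside any disc $B(p,t)$. Indeed, if a circle with $s_y>t$ meets that disc, then $p\in B(y,2s_y)$, so there are $O(1)$ such circles. For those with $s_y\le t$, the discs $B(y,s_y/4)$ are disjoint, centered on the graph and contained in $B(p,2t)$. Their radii therefore sum to $O(t)$.

Lemma 6.1(iii) now compares $Y_x$ with $M(x,r_x)\cdot n(x)$, and we obtain
$$
|X_x-Y_x|\le|M(x,R)-M(x,r_x)|+C\|\nabla^2u_h\|_{L^2(B(x,r_x))} .\tag{8}
$$

*Summation.* The squares of the error terms in (6) and (8) sum to $O(1)$. For the last term of (6), this uses $\sum_xS_x=O(T)$. Combine (6), (7) and (8) by the triangle inequality for sums of squares, and apply Lemma 6.1(i) with (3) on every annulus. This gives
$$
\Big(\sum_{x\in\mathcal R}\big[(X_x-Y_x)^2+S_x'Y_x^2\big]\Big)^{1/2}\le(1+o(1))\Big(\frac\ell{16\pi}\Big)^{1/2}\|\Delta u_h\|_{L^2(\Omega)}+O(1).
$$
For all real $X,Y$ and $S>0$ we have $(X-Y)^2+SY^2\ge\frac S{1+S}X^2$. Hence
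$$
\sum_{x\in\mathcal R}m_xX_x^2\le\int_\Omega|\Delta u_h|^2+o(1)=\int_\Omega|Au_h|^2+o(1).\tag{9}
$$
The equality holds because $u_h$ is uniformly bounded and the area of $\Omega$ tends to zero.

*The limit.* Let $\psi\in C(\Gamma)$, and let $\sigma_x$ be the uniform probability measure on $\partial B(x,R)$. By Lemma 5.2, the vector measures $\sum_xm_x\psi(x)n(x)\sigma_x$ converge weakly to $\psi n\,\nu_\lambda|_\Gamma$. Since $1/\ell=R^{1/5}$, their variation on a disc of radius $t\le1$ is at most
$$
C(t+R+1/\ell)\min(1,t/R)\le Ct^{1/5}.
$$
By Lemma 6.1(ii) they converge strongly in $H^{-1}$. As $\nabla u_h\rightharpoonup\nabla u$ in $H^1$,
$$
\sum_xm_x\psi(x)X_x\to\int_\Gamma\psi\,\partial_nu\,d\nu_\lambda .
$$
Use $X_x^2\ge2\psi(x)X_x-\psi(x)^2$ in (9), and then let $\psi$ tend to $\partial_nu$ in $L^2(\Gamma)$. We find
$$
\liminf\int_\Omega|Au_h|^2\ge\int_\Gamma|\partial_nu|^2\,d\nu_\lambda .
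$$
On the other hand, $1_{\mathbb R^2\setminus\Omega}\,Au_h\rightharpoonup Au$ in $L^2$, so $\liminf\int_{\mathbb R^2\setminus\Omega}|Au_h|^2\ge\mathcal E(u)$. Add the two bounds and let $\Gamma$ increase to $c\setminus F$. □

### Proposition 6.2

**Proof** Choose $\Gamma$ with $c\cap\operatorname{supp}u$ in its relative interior. We subtract three correctors from $u$ and then pass to the lattice. Let $\chi_x$ and $\chi_y$ be the cutoffs of $\Omega_x$ and $\Omega_y$. In this proof $y$ runs over active crossings.

*Rational points.* Put $\alpha_x=S_x/(1+S_x)$ and
$$
W_1=\sum_{x\in\mathcal R}\alpha_x\,u\chi_x .
$$
The summands have disjoint supports, $u(x)=0$, and $|\nabla u(x)|=|\partial_nu(x)|$. Lemma 5.2 gives $\ell^{-1}\sum\alpha_x=O(1)$, and $R^2\,\#\mathcal R\to0$. By Lemma 6.2 and (3),
$$
\|\Delta W_1\|^2\le\frac{16\pi}\ell\sum_x\alpha_x^2|\partial_nu(x)|^2+o(1).\tag{10}
$$
On $B(x,r_x)$ we have $u-W_1=(1-\alpha_x)u$.

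*Active crossings.* Let $q_y$ be the composition of $u$ with the orthogonal projection onto the row of $y$. Then $q_y(y)=0$, $\|\nabla^2q_y\|_\infty\le C$, and
$$
|\nabla q_y(y)|=|\nabla u(y)\cdot\tau(x)|\le\theta_y\big(|\partial_nu(x)|+o(1)\big),
$$
because $\nabla u(y)$ is normal to $c$. Put
$$
W_2=\sum_{x\in\mathcal R}(1-\alpha_x)\sum_{y\text{ at }x}q_y\chi_y .
$$
Since $s_y=o(\theta_y\ell^{-1/2})$, Lemma 6.2 and (3) give
$$
\|\Delta(q_y\chi_y)\|^2\le\frac{16\pi}\ell\,\theta_y^2\big(|\partial_nu(x)|^2+o(1)\big).
$$
The supports are disjoint, and $(1-\alpha_x)^2S_x\le\alpha_x$. Lemma 5.1 therefore yields
$$
\|\Delta W_2\|^2\le\frac{16\pi}\ell\sum_x(1-\alpha_x)^2S_x|\partial_nu(x)|^2+o(1).\tag{11}
$$

Both correctors tend to zero uniformly, and their supports have area tending to zero. On the support of $W_2$ we have $|\Delta W_1|\le C$. Hence all cross terms in the energy of $u'=u-W_1-W_2$ tend to zero. Since $\alpha_x^2+(1-\alpha_x)^2S_x=\alpha_x$, estimates (10) and (11) and Lemma 5.2 give
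$$
\mathcal E(u')\le\mathcal E(u)+\sum_xm_x|\partial_nu(x)|^2+o(1)=\mathcal E^\lambda(u)+o(1).\tag{12}
$$

If $z$ is a site on the chord of an active crossing $y$, then $\chi_y(z)=1$ and $q_y(z)=u(z)$, so $u'(z)=0$. At every other site of $Z$, (G2) gives $W_2(z)=0$, so $|u'(z)|\le|u(z)|\le C\epsilon$.

*Remaining sites.* Take $Z'$ and $\rho_z$ from Lemma 5.3, with $D=\operatorname{supp}u$. Let $\psi$ be smooth and supported in $B(0,1/3)$, with $\psi(0)=1$. Put
$$
W_3=\sum_{z\in Z'}u'(z)\,\psi\Big(\frac{\cdot-z}{\rho_z}\Big).
$$
The discs $B(z,\rho_z/3)$ are disjoint, and each contains only one site of $Z$. By Lemma 5.3,
$$
\|W_3\|_{H^2}^2\le C\sum_{z\in Z'}\epsilon^2/\rho_z^2\to0 .
$$
So $u_h=u'-W_3$ vanishes on $Z$, tends to $u$ uniformly, and satisfies $\limsup\mathcal E(u_h)\le\mathcal E^\lambda(u)$ by (12). It is supported in a fixed compact subset of $\Lambda$.

*Passage to the lattice.* Let $U_h$ equal $P_hu_h$ off $Z$ and zero on $Z$. Then $U_h\in V_{h,\epsilon}$ and $\max_{L_h}|U_h-u|\to0$. Put $\Sigma=\bigcup_{z\in Z}Q_z$. Since $u_h=0$ on $Z$, Lemma 2.1(i) and (iii) give
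$$
\mathcal E_h(U_h)^{1/2}\le\mathcal E(u_h)^{1/2}+C\|\nabla^2u_h\|_{L^2(\Sigma)} .
$$
It remains to show that the last term tends to zero.

The set $\Sigma$ lies within distance $h$ of $c$, so its area is $O(h)$. We have $|\nabla^2u|\le C$ and $|\nabla^2W_1|\le C/\min_xr_x\le h^{-1/3}$. An active crossing satisfies $w_y\ge(1/2-o(1))h$, so the cells of the sites on its chord lie in $B(y,3w_y)$, where $\chi_y=1$. By (G2), the cells of all other sites of $Z$ miss $B(y,s_y/5)$. Thus $|\nabla^2W_2|\le C$ on $\Sigma$. Altogether,
$$
\|\nabla^2u_h\|_{L^2(\Sigma)}\le Ch^{1/6}+C\|W_3\|_{H^2}\to0 .\qquad\square
$$

### Theorem 4.1

**Proof** We first show that if $\epsilon/h^{3/2}\to\infty$, then every limit $u$ in (L) belongs to $H_c$. It vanishes outside $\Lambda$, so it lies in $H_0^2(\Lambda)$. Fix a point $x\in c\setminus F$ with rational tangent, of height $d$. The row with $0\le\zeta<h/d$ meets $c$ at distance $O(h^{1/2})$ from $x$, where the slope is $O(h^{1/2})$. Some site of that row lies within $dh$ of the intersection. Its distance to $c$ is $O(h^{3/2})$, so it belongs to $Z$ for small $h$. Uniform convergence and Lemma 2.1(ii) give $u(x)=0$. Such points $x$ are dense in $c$, so $u\in H_c$.

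(ii) Apply Lemma 2.2 to $(H_c,\mathcal E^\lambda)$. For (L), put $u_h=I_hU_h$. Lemma 2.1 gives $\sum_Z|u_h(z)|^2=O(h^2)$ and $\mathcal E(u_h)\le\mathcal E_h(U_h)$, so Proposition 6.1 applies. Condition (U) follows from Proposition 6.2 and Lemma 6.3.

(i) Apply Lemma 2.2 to $(H_0^2(\Lambda_0),\mathcal E)$. Condition (U) was checked in the proof of Theorem 3.1. For each $\lambda\in(0,\infty)$ we eventually have $V_{h,\epsilon}\subset V_{h,\lambda\epsilon_*}$. By the proof of (ii), a limit $u$ in (L) lies in $H_c$ and satisfies
$$
\mathcal E^\lambda(u)\le\liminf\mathcal E_h(U_h)<\infty\qquad\text{for every }\lambda .
$$
Hence $\partial_nu=0$ almost everywhere on $c$. Lemma 6.3 gives $u\in H_0^2(\Lambda_0)$, and (L) follows.

(iii) Apply Lemma 2.2 to $(H_c,\mathcal E)$. Condition (L) follows from the first paragraph, Lemma 2.1(i) and weak lower semicontinuity. For each $\lambda>0$ we eventually have $V_{h,\lambda\epsilon_*}\subset V_{h,\epsilon}$. Proposition 6.2 and a diagonal choice with $\lambda\to0$ give (U).

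(iv) Along a subsequence, $\epsilon\le\lambda\epsilon_*$ for some $\lambda\in(0,\infty)$. The variance
$$
\operatorname{Var}\phi_{h,\epsilon}(g)=\max_{U\in V_{h,\epsilon}}\Big(2h^2\sum gU-\mathcal E_h(U)\Big)
$$
is nonincreasing in $\epsilon$. By (ii), its upper limit is at least $\operatorname{Var}\phi^\lambda(g)$.

Let $u_g$ represent the functional $u\mapsto\int gu$ in $(H_c,\mathcal E^\lambda)$. Then $\operatorname{Var}\phi^\lambda(g)$ is the squared norm of $u_g$. Since $\mathcal E^\lambda=\mathcal E$ on $H_0^2(\Lambda_0)$, the number $\operatorname{Var}\phi_c(g)$ is the squared norm of the projection of $u_g$ onto that subspace.

The subspace is closed, and it is proper because $\mathcal D$ contains functions with nonzero normal derivative. The functions $u_g$, $g\in C_0^\infty(\Lambda)$, are dense in $H_c$, because only zero is orthogonal to all of them. So some $u_g$ lies outside the subspace, and for this $g$ we have $\operatorname{Var}\phi^\lambda(g)>\operatorname{Var}\phi_c(g)$. □

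## Appendix B: Sobolev Spaces and Uniform Distribution

The proofs use the following standard results. For (B1) and (B2), see [1].

- **(B1)** The space $H^2(\mathbb R^2)$ embeds in the bounded Hölder functions of order $1/2$, so weak convergence in $H^2$ implies locally uniform convergence. If $B$ is a disc or square of diameter $r$ and $u\in H^2(B)$, there is an affine function $l$, whose gradient is the mean of $\nabla u$ on $B$, with $\sup_B|u-l|^2\le Cr^2\int_B|\nabla^2u|^2$.

- **(B2)** The trace of $\nabla u$ on a compact smooth arc is a bounded map from $H^2$ to $L^2$. An $H^2$ function on a half-plane belongs to $H_0^2$ if and only if its value and normal derivative vanish on the boundary. A function in $H^2(\mathbb R^2)$ that vanishes outside the square $\Lambda$ belongs to $H_0^2(\Lambda)$.

- **(B3)** For a finite positive measure $\sigma$ of compact support in $\mathbb R^2$ and $0<s<2$,
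$$
\iint|p-p'|^{-s}\,d\sigma\,d\sigma=C_s\int|\hat\sigma(k)|^2|k|^{s-2}\,dk .
$$
See [13, Chapter 12].

- **(B4)** (van der Corput) If a real $C^2$ function $\Phi$ satisfies $0<\omega\le|\Phi''|\le C_1\omega$ on an interval of length $N\ge1$, then the sum over the integers $k$ of that interval satisfies
$$
\Big|\sum_ke^{2\pi i\Phi(k)}\Big|\le C(C_1)\big(N\omega^{1/2}+\omega^{-1/2}\big).
$$
See [8, Theorem 2.2]. By Weyl's criterion [12], probability measures on $\mathbb R/\mathbb Z$ converge weakly to Lebesgue measure if each of their nonzero Fourier modes tends to zero.

- **(B5)** If $g$ is Riemann integrable with compact support in $\mathbb R^2$, then
$$
Y^{-2}\sum_{v\text{ primitive}}g(v/Y)\to\frac6{\pi^2}\int g\qquad(Y\to\infty).
$$
This follows from Möbius inversion and dominated convergence.

- **(B6)** (Kolmogorov) A centered Gaussian field on $\bar\Lambda$ with variances at most $C_1$ and $E|\phi(p)-\phi(p')|^2\le C_1|p-p'|$ has a continuous version, and $E\|\phi\|_{C^{1/4}}^2\le C(C_1)$. See [17, Chapter I].
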